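\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[letterpaper,margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\begin{document}

\title{A Short Proof of False Discovery Rate Control in Fixed Sequence Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypotheses that come in a prescribed order can be tested one at a time until $k$ of them have been accepted. Lynch, Guo, Sarkar and Finner found critical values with which this method controls the false discovery rate (FDR) under independence, and under negative dependence when $k=1$. We prove their theorem in a few lines, with no auxiliary lemma. Multiply the proportion of correct rejections by a constant plus the number of acceptances. Testing a false null hypothesis cannot lower this product, and testing a true one cannot lower its expectation. Comparing its first and last values gives the FDR bound. The same calculation proves a recent refinement due to Grandhi, Guo, Loh and Sarkar, and extends it to every $k$ and to data-dependent stopping.
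\end{abstract}

\noindent AMS 2000 subject classifications: Primary 62J15; secondary 60G42

\noindent KEY WORDS: False discovery rate, fixed sequence, independence, negative association, P\'olya urn, submartingale.

\section{Introduction}

In clinical trials, process monitoring and the analysis of data streams, the order in which hypotheses are to be tested is often settled before their $p$-values are seen. A fixed sequence method follows this order, decides on each hypothesis without looking ahead, and ends when it has made a given number $k$ of acceptances. Its false discovery rate (FDR; Benjamini and Hochberg, 1995) is not immediate to compute, because each decision affects how many more hypotheses will be tested.

Such methods were first studied for the familywise error rate (Maurer et al., 1995; Hommel and Kropf, 2005). FDR control for ordered hypotheses, with other stopping rules, was obtained by Farcomeni and Finos (2013), Barber and Cand\`es (2015) and G'Sell et al. (2016). Lynch, Guo, Sarkar and Finner (2017), hereafter LGSF, treated stopping on the $k$th acceptance. What we call their main theorem is their Theorem 4.2, which gives FDR control for every $k$ under independence and takes up most of their appendix. Its proof decomposes the FDR over the random times of the rejections, and then handles the waits between these times through two auxiliary inequalities and a summation by parts. A separate calculation gives their Theorem 3.2, on $k=1$ under negative dependence.

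Later work has enlarged the class of procedures. Lynch and Guo (2016) carried the independent case with $k=1$ over to trees, arguing by induction. Grandhi et al. (2026) raised the critical values in the case where all hypotheses are tested. As described in their Section 3.1, on which our comparison relies, their proof keeps the decomposition over successive rejections and combines it with a potential function. We know of no earlier proof for general $k$ other than that of LGSF.

Our aim is to prove the main theorem directly, with its assumptions and constants unchanged. We follow a single product from each test to the next. Both factors are monotone at a false null hypothesis, so that case needs no calculation. At a true null hypothesis the change in the product is given by a one-line identity, which serves for independence and negative dependence alike.

Martingale arguments have a long history in this subject. Storey et al. (2004) and Barber and Cand\`es (2015) used them in reverse time, and Foster and Stine (2008) used a forward submartingale to control a ratio of expected counts. Also, an affine function of our product, evaluated at rejection times, is implicit in Lemma 4.2 of LGSF (see Remark \ref{REM_COMPARE}). Our contribution is to factor this quantity and to examine it after every test, which makes the rest of their apparatus unnecessary.

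Section 2 fixes the notation and the dependence conditions. The proofs under independence and negative dependence are given in full in Section 3. Section 4 lets the allowed number of acceptances decrease during testing, and Section 5 concludes. The Appendix records the results of LGSF under arbitrary dependence, whose proofs were already short.

\section{Preliminaries}

Let $H_1,\ldots,H_m$ be null hypotheses in their testing order, with $p$-values $P_1,\ldots,P_m\in[0,1]$, and let $I_0$ be the set of indices of the true ones. Fix a level $\alpha\in(0,1)$ and a positive integer $k$. The critical value $\alpha_i$ for $H_i$ may depend on $P_1,\ldots,P_{i-1}$.

\begin{definition} \emph{(Stopping on the $k$th acceptance)}
For $i=1,\ldots,m$ in turn, $H_i$ is tested if fewer than $k$ hypotheses have been accepted before it. When tested, it is rejected if $P_i\le\alpha_i$ and accepted if $P_i>\alpha_i$. The method with $k=1$ is called conventional.
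\end{definition}

Among $H_1,\ldots,H_i$, let $A_i$ count the acceptances, $R_i$ the rejections, and $S_i$ the rejections of false null hypotheses. These counts start at zero, and untested hypotheses enter none of them. Thus $A_m\le k$, and $A_{i-1}+R_{i-1}=i-1$ whenever $H_i$ is tested. The proportion of correct rejections is $Q_i=S_i/R_i$, with $Q_i=1$ if $R_i=0$, so that
\[
\text{FDR}=E\left(\frac{R_m-S_m}{\max(R_m,1)}\right)=1-E(Q_m).
\]
Control of the FDR is strong if it holds whatever $I_0$ is.

Throughout, the true null $p$-values satisfy
\begin{equation}\label{EQN_VALID}
\Pr(P_i\le p)\le p,\qquad i\in I_0,\quad 0<p<1.
\end{equation}
The two dependence conditions below are those of LGSF.

\begin{definition} \emph{(Independence)}
The $P_i$, $i\in I_0$, are independent of one another, and their vector is independent of the vector of false null $p$-values.
\end{definition}

The false null $p$-values may depend on each other in any way. Under this condition a true null $P_i$ is independent of its predecessors, so (\ref{EQN_VALID}) gives
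\begin{equation}\label{EQN_COND}
\Pr(P_i\le t\mid P_1,\ldots,P_{i-1})\le t,\qquad i\in I_0,
\end{equation}
for every measurable function $t=t(P_1,\ldots,P_{i-1})$ with values in $(0,1)$.

\begin{definition} \emph{(Negative association with the null $p$-values)}
For every $i\in I_0$ and all constants $p_1,\ldots,p_m$,
\begin{equation}\label{EQN_NEG}
\Pr(P_j\le p_j\text{ for all }j)\le
\Pr(P_i\le p_i)\Pr(P_j\le p_j\text{ for all }j\ne i).
\end{equation}
\end{definition}

\section{Procedures with a Fixed Allowance of Acceptances}

We first prove the main theorem, and then read off the result for negative dependence from the same identity.

\subsection{Control under independence}

\begin{theorem}[LGSF, Theorem 4.2]\label{THM_MAIN}
Under independence, or merely under (\ref{EQN_COND}), stopping on the $k$th acceptance with the critical values
\[
\alpha_i=\frac{(R_{i-1}+1)\alpha}{k+(i-k)\alpha},\qquad i=1,\ldots,m,
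\]
gives strong control of the FDR at level $\alpha$.
\end{theorem}

Proof. Put $c=k(1-\alpha)/\alpha$, so that $\alpha_i=(R_{i-1}+1)/(c+i)$, and let
\[
M_i=(c+A_i)\,Q_i .
\]
If $H_i$ is false, neither factor can decrease at step $i$, so $M_i\ge M_{i-1}$.

Suppose that $H_i$ is true and is tested. An acceptance raises $M$ by $Q_{i-1}$. A rejection lowers $Q$ by $Q_{i-1}/(R_{i-1}+1)$, also when $R_{i-1}=0$. Since $A_{i-1}+R_{i-1}+1=i$, it lowers $M$ by
\[
Q_{i-1}\,\frac{c+A_{i-1}}{R_{i-1}+1}=Q_{i-1}\left(\frac{1}{\alpha_i}-1\right).
\]
Nothing changes if $H_i$ is not tested. Hence, for $i\in I_0$,
\begin{equation}\label{EQN_STEP}
M_i-M_{i-1}=\ind{A_{i-1}<k}\,Q_{i-1}\left(1-\frac{\ind{P_i\le\alpha_i}}{\alpha_i}\right).
\end{equation}
This has nonnegative expectation by (\ref{EQN_COND}), because $A_{i-1}$, $Q_{i-1}$ and $\alpha_i$ are functions of $P_1,\ldots,P_{i-1}$. So $E(M_i)$ is non-decreasing in $i$, and $A_m\le k$ gives
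\begin{equation}\label{EQN_END}
1-\text{FDR}=E(Q_m)\ge\frac{E(M_m)}{c+k}\ge\frac{M_0}{c+k}=\frac{c}{c+k}=1-\alpha. \quad\qed
\end{equation}

\begin{remark} \rm
The choice of $M$ has a simple explanation. A true null hypothesis with an independent uniform $p$-value is rejected or accepted with odds $(R_{i-1}+1):(c+A_{i-1})$. A run of such hypotheses therefore behaves like draws from the urn of Eggenberger and P\'olya (1923). Once $R\ge1$, the ratio $(c+A)/R$ is a familiar martingale of this urn. The product $M$ is this ratio times $S$, and $S$ stays fixed during the run.
\end{remark}

\begin{remark}\label{REM_COMPARE} \rm
To compare with the original proof, suppose that the $r$th rejection occurs at position $j$. Lemma 4.2 of LGSF concerns the changes, between consecutive rejections, in the two terms on the left of
\[
(1-Q_j)+\frac{(k-j+r)\alpha}{k}\,Q_j=1-\frac{\alpha}{k}M_j .
\]
Going from one rejection to the next requires a sum over the possible lengths of the wait, and treating the two terms separately requires an algebraic estimate at the false null hypotheses. Neither is needed above, and neither are the FDR decompositions in their Lemmas 3.1 and 4.1.
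\end{remark}

\begin{remark} \rm
The proof also measures the slack in the bound. Let the first $m_1$ hypotheses be false with $p$-values $0$, and let the others be true with independent $U(0,1)$ $p$-values. Every increment of $M$ then has mean zero, so $E(M_m)=c$, that is,
\[
\text{FDR}=\alpha-\frac{\alpha}{k}\,E\big((k-A_m)Q_m\big).
\]
For $k=1$ this is the formula in Remark 3.2 of LGSF. For any $k\le m$, the event $A_m<k$ implies $R_m\ge m-k+1$, and hence $\text{FDR}\ge\alpha-\alpha m_1/(m-k+1)$. In particular, the FDR equals $\alpha$ when $m_1=0$.
\end{remark}

\subsection{Control under negative dependence}

\begin{theorem}[LGSF, Theorem 3.2]\label{THM_NEG}
Under (\ref{EQN_NEG}), the conventional method with the critical constants
\[
\beta_i=\frac{i\alpha}{1+(i-1)\alpha},\qquad i=1,\ldots,m,
\]
gives strong control of the FDR at level $\alpha$.
\end{theorem}

Proof. This is the method of Theorem \ref{THM_MAIN} with $k=1$, since $R_{i-1}=i-1$ whenever $H_i$ is tested. We need only check that (\ref{EQN_STEP}) still has nonnegative expectation. Let $B_i=\{P_j\le\beta_j\text{ for all }j\le i\}$, with $B_0$ the sure event. The hypothesis $H_i$ is tested exactly on $B_{i-1}$. There $Q_{i-1}$ equals a constant $q_{i-1}$, the fraction of false null hypotheses among the first $i-1$, with $q_0=1$. Thus, for $i\in I_0$,
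\[
E(M_i-M_{i-1})=q_{i-1}\left(\Pr(B_{i-1})-\frac{\Pr(B_i)}{\beta_i}\right)\ge0.
\]
The inequality holds by (\ref{EQN_VALID}) and (\ref{EQN_NEG}), with $p_j=\beta_j$ for $j\le i$ and $p_j=1$ for $j>i$. Now (\ref{EQN_END}) applies. \qed

\section{Procedures with a Decreasing Allowance of Acceptances}

The normalized product $M_i/(c+k)=(1-\alpha+\alpha A_i/k)Q_i$ cannot fall when $k$ is lowered. The allowance may therefore be reduced during testing, in return for larger critical values.

\begin{theorem}\label{THM_VARY}
Let $k_1\ge\cdots\ge k_m$ be positive integers, where $k_i$ is a measurable function of $P_1,\ldots,P_{i-1}$ and $k_i\ge A_{i-1}$. Test $H_i$ if and only if $A_{i-1}<k_i$, with critical value
\[
\alpha_i=\frac{(R_{i-1}+1)\alpha}{k_i+(i-k_i)\alpha}.
\]
Under (\ref{EQN_COND}), $E(1-Q_\tau)\le\alpha$ for every stopping time $\tau\le m$ of the sequence $P_1,\ldots,P_m$. In particular, the FDR is strongly controlled at level $\alpha$.
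\end{theorem}

Proof. Put $k_0=k_1$ and $N_i=(1-\alpha+\alpha A_i/k_i)Q_i$. Then $N_0=1-\alpha$, and $N_i\le Q_i$ because $A_i\le k_i$. With $c_i=k_i(1-\alpha)/\alpha$, the inequality $k_i\le k_{i-1}$ gives
\[
N_i-N_{i-1}\ge\frac{\alpha}{k_i}\Big[(c_i+A_i)Q_i-(c_i+A_{i-1})Q_{i-1}\Big].
\]
Given $P_1,\ldots,P_{i-1}$, the number $k_i$ is fixed, and the bracket is the increment computed in the proof of Theorem \ref{THM_MAIN} with $k=k_i$. Its conditional expectation is therefore nonnegative. So $N$ is a bounded submartingale, and optional stopping yields $E(Q_\tau)\ge E(N_\tau)\ge1-\alpha$. \qed

\begin{remark} \rm
Take $k_i=\min(k,m-R_{i-1})$. Since $A_{i-1}<m-R_{i-1}$ always holds, this method still stops on the $k$th acceptance. Its critical value increases with $R_{i-1}$ and, for equal $R_{i-1}$, is at least that of Theorem \ref{THM_MAIN}. By induction on $i$, it rejects every hypothesis that the method of Theorem \ref{THM_MAIN} rejects. For $k=m$ its critical values are
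\[
\frac{(R_{i-1}+1)\alpha}{i\alpha+(m-R_{i-1})(1-\alpha)},
\]
and we recover Theorem 1 of Grandhi et al. (2026), to whom the use of $m-R_{i-1}$ is due. Their Corollary 1 gives control for this procedure at deterministic times; Theorem \ref{THM_VARY} gives it at all stopping times.
\end{remark}

\section{Concluding Remarks}

FDR control for the procedures of LGSF under independence and negative dependence comes down to the identity (\ref{EQN_STEP}). That identity holds for every realization of the $p$-values, and their joint distribution matters only for the sign of its expectation.

This also shows why the two theorems have different assumptions. When $k=1$, just one history of decisions leads to the test of $H_i$, and it is an event of the kind that appears in (\ref{EQN_NEG}). When $k>1$, a history may contain acceptances, and under negative dependence an acceptance can make the next false rejection more likely. Remark 4.1 of LGSF shows that control can then fail.

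\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

\subsection{Procedures under arbitrary dependence}

The remaining two procedures of LGSF are included for completeness. The argument is theirs, with the two cases merged, and nothing above depends on it. Recall that the $p$-values are PRDS on the null $p$-values (Benjamini and Yekutieli, 2001) if $\Pr((P_1,\ldots,P_m)\in D\mid P_i=p)$ is non-decreasing in $p$ for every increasing set $D$ and every $i\in I_0$.

\begin{theorem}[LGSF, Theorems 3.1 and 4.1]
Stop on the $k$th acceptance, using the critical constants $\min(\gamma_i,1)$, where
\[
\gamma_i=\frac{\alpha}{k}\max\left(1,\frac{m-k+1}{m-i+1}\right).
\]
\begin{itemize}
\item[(i)] Condition (\ref{EQN_VALID}) alone implies that the FDR is at most $\alpha$.
\item[(ii)] For $k=1$, raising any one constant that is below $1$ destroys this guarantee, even under PRDS.
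\end{itemize}
\end{theorem}

Proof. (i) Suppose that $H_u$ is the first true null hypothesis to be rejected. At most $k-1$ acceptances precede it, so $u$ lies in the set $F$ of the first $\min(k,|I_0|)$ elements of $I_0$, and $S_m\ge\max(u-k,0)$. There are at most $m-u+1$ false rejections, so $1-Q_m\le\alpha/(k\gamma_u)$. Consequently,
\[
\text{FDR}\le\sum_{u\in F}\frac{\alpha}{k\gamma_u}\Pr(P_u\le\gamma_u)\le\alpha .
\]

(ii) Raise $\gamma_u<1$ to $t\in(\gamma_u,1]$. Let $H_1,\ldots,H_{u-1}$ be false with $p$-values $0$, and let the others be true and share one uniform $p$-value $U$. This vector is a non-decreasing function of $U$, so it is PRDS. Put $\gamma_{m+1}=1$. All hypotheses are rejected when $U\le\min(t,\gamma_{u+1})$, which has probability greater than $\gamma_u$. Hence $\text{FDR}>\gamma_u(m-u+1)/m=\alpha$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
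\small
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\item Eggenberger, F. and P\'olya, G. (1923). \"Uber die Statistik verketteter Vorg\"ange. \emph{Z. Angew. Math. Mech.} 3, 279--289.

\item Farcomeni, A. and Finos, L. (2013). FDR control with pseudo-gatekeeping based on a possibly data driven order of the hypotheses. \emph{Biometrics} 69, 606--613.

\item Foster, D. P. and Stine, R. A. (2008). $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. Roy. Statist. Soc. B} 70, 429--444.

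\item Grandhi, A., Guo, W., Loh, J. M. and Sarkar, S. (2026). False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490.

\item G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. \emph{J. Roy. Statist. Soc. B} 78, 423--444.

\item Hommel, G. and Kropf, S. (2005). Tests for differentiation in gene expression using a data-driven order or weights for hypotheses. \emph{Biom. J.} 47, 554--562.

\item Lynch, G. and Guo, W. (2016). On procedures controlling the FDR for testing hierarchically ordered hypotheses. arXiv:1612.04467.

\item Lynch, G., Guo, W., Sarkar, S. K. and Finner, H. (2017). The control of the false discovery rate in fixed sequence multiple testing. \emph{Electron. J. Statist.} 11, 4649--4673. Numbering and comparisons refer to the 2016 preprint, arXiv:1611.03146.

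\item Maurer, W., Hothorn, L. and Lehmacher, W. (1995). Multiple comparisons in drug clinical trials and preclinical assays: a-priori ordered hypotheses. In \emph{Biometrie in der chemisch-pharmazeutischen Industrie} 6, 3--18. Fischer, Stuttgart.

\item Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. Roy. Statist. Soc. B} 66, 187--205.
\end{list}

\end{document}
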